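# Polylogarithmic competitive ratios for online delay management with constant weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *online delay management* wait-depart decisions have to be taken before later delays are known. We study the model with constant weights on an arbitrary known event-activity network with arbitrary slack times. Each source delay is revealed, together with its length, at the scheduled time of its event.

We give a randomized strategy with competitive ratio $1+O(\log\kappa\,\log\Delta)$. Here at most $\kappa$ source delays can reach the same event, and one source delay can reach at most $\Delta$ events and connections. The strategy is optimal if the never-meet property holds, and it runs in expected polynomial time given a solver for instances with a single source delay. For networks with $n$ events we also obtain a deterministic $O(\log^5 n)$-competitive strategy (without a polynomial time bound), and a lower bound of $\Omega(\log n/\log\log n)$ even for randomized strategies.

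For the exact total delay of the customers, the upper bounds hold with an additional factor $k+1$ if nobody changes more than $k$ times. Without a bound on $k$, no polylogarithmic ratio is possible for this objective.

## 1 Introduction

When a feeder is late, a dispatcher has to decide whether the connecting vehicle waits. Schöbel [Sch04] modelled these decisions for a whole network by integer programs. Her linear model (TDM-const) uses *constant weights*: it charges the arrival delay of every customer, and one period $T$ for every missed connection on the customer's route. She showed that this model is exact, and solvable in linear time, if the delays spread along disjoint trees. This is the *never-meet property*.

These models take all source delays as input, whereas a dispatcher knows only those that have already been reported. As long as delays never meet this does no harm, since each can be treated on its own. Once they meet, the right decision depends on the future. Let $K$ late feeders arrive one after another, each with one customer for a different bus, and let all buses feed the same train. Suppose that holding the train costs $2T$, however many buses are late, and that holding a bus is almost free otherwise. A dispatcher who re-optimizes after each report drops every connection and pays $KT$. Waiting throughout costs about $2T$.

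The question is how much must be lost by not knowing the future. Guarantees of this kind are known for a single station [APW02] and for a single train line. On a line with one delay length, Gatto, Jacob, Peeters and Widmayer [GJPW07] gave a 2-competitive strategy. Krumke, Thielen and Zeck [KTZ11] improved the accompanying lower bound and gave a 3-competitive strategy for two delay lengths; see also [BBK13]. For networks, online strategies have been compared by simulation [KS11, BS14], and a version of the online problem is PSPACE-hard [BHLS11]. The complexity of the offline problem is studied in [GGJPW04, GJPS05]. We know of no earlier strategy with a sublinear competitive ratio on general networks.

In this paper we show that the best competitive ratio for (TDM-const) on networks with $n$ events lies between $\Omega(\log n/\log\log n)$ and $O(\log^2 n)$. The upper bound does not depend on the slack times, the lengths of the delays or the numbers of customers. In its sharper form, $1+O(\log\kappa\log\Delta)$, it depends only on how far the delays spread and how many of them meet. For scenarios with at most $\log^2 n$ source delays, our bounds differ by a factor $O((\log\log n)^2)$.

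The strategy only ever solves instances with *one* source delay, using modified weights. It draws a few of the resulting solutions at random, and holds a vehicle for this delay only as long as all of them agree. The main new step is Lemma 3. It shows that plans obtained in this way for $\kappa$ different delays can be superimposed at a loss of $O(\log\kappa)$ instead of $\kappa$.

Several ingredients are borrowed. The weights are updated by a variant of the online covering rule of Gupta and Nagarajan [GN14], which builds on [AAABN06, BN09]. Decisions by consensus among sampled solutions are used as a heuristic in [BV04]. The dyadic blocks of Section 4.2 go back to [BS80]. Our lower bounds use nested intervals, as is common for online hitting sets [ES14], and the subcube sums of Reed's decoder [Ree54].

Section 2 introduces the online problem, and Section 3 develops the two tools. Section 4 presents the strategies and Section 5 the lower bound. Section 6 deals with the exact total delay.

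## 2 Notation and basic properties

We use the event-activity network $\mathcal N=(\mathcal E,\mathcal A)$ of [Sch04]. Its events are the arrivals and departures of vehicles. Its activities $\mathcal A=\mathcal A_{wait}\cup\mathcal A_{drive}\cup\mathcal A_{change}$ have integer slack times $s_a\ge0$, and changing activities are called *connections*. The events are numbered $1,\dots,n$ in the order of their scheduled times, so that $i<j$ for every activity $(i,j)$.

Customers travel on fixed paths in $\mathcal N$. We write $w_j$ for the number of customers whose path ends in event $j$, and $w_a$ for the number whose path contains connection $a$. A *scenario* $d$ consists of integer source delays $0\le d_i\le T$. The events with $d_i>0$ are the *sources*, and we assume that there is at least one. Logarithms are to base 2.

**Definition 1** *A* **plan** *is a vector $y\in\mathbb N_0^{\mathcal E}$ of delays with $y_i-y_j\le s_a$ for all $a=(i,j)\in\mathcal A_{wait}\cup\mathcal A_{drive}$. It is* **feasible** *if $y\ge d$. It* **misses** *the connection $a=(i,j)$ if $y_i-y_j>s_a$.*

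The objective of (TDM-const) is
$$f(y)=\sum_{j\in\mathcal E}w_jy_j+T\sum_{a\text{ missed by }y}w_a ,$$
and $\mathrm{OPT}$ denotes its minimum over the feasible plans. The *exact* objective $g(y)$ of the total delay management problem (TDM) charges $T$ for a customer who misses at least one connection, and the arrival delay for every other customer. Thus $g\le f$.

**Definition 2** *An* **online strategy** *knows the network, the slack times and the customers. In step $j=1,\dots,n$ it learns $d_j$ and irrevocably fixes $y_j$. The result must be a feasible plan. The strategy is* **$\rho$-competitive** *if $\mathbb E f(y)\le\rho\cdot\mathrm{OPT}$ for every scenario fixed in advance. Competitiveness for $g$ is defined in the same way.*

**Notation 1** *The* **items** *are the events and the connections. An event is its own* **anchor**, *and the anchor of a connection $(i,j)$ is $i$. The cost of an event $j$ is $c_j(y)=w_jy_j$. The cost $c_a(y)$ of a connection is $Tw_a$ if $y$ misses $a$, and $0$ otherwise. Hence $f=\sum_ec_e$.*

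**Notation 2** *For a source $i$, let $\mathrm{dist}(i,j)$ be the least total slack of a directed path from $i$ to $j$, or $\infty$ if there is none. Let*
$$\hat y^i_j=\max\{0,\;d_i-\mathrm{dist}(i,j)\},\qquad \mathcal R(i)=\{j:\hat y^i_j>0\}.$$
*Let $\mathcal I(i)$ be the set of items anchored in $\mathcal R(i)$, and let $\mathcal Y_i$ be the finite set of plans $y\le\hat y^i$ with $y_i=d_i$. Finally, with $i$ ranging over the sources,*
$$\Delta=\max_i|\mathcal I(i)|,\qquad \kappa=\max_{j\in\mathcal E}|\{i:j\in\mathcal R(i)\}|.$$

The plan $\hat y^i$ results if $i$ is the only source and all vehicles wait. It misses no connection. A plan in $\mathcal Y_i$ vanishes on all events before $i$ and has no cost outside $\mathcal I(i)$. Note that $\kappa\le n$ and $\log\Delta=O(\log n)$.

Let $\mathcal H(i)\supseteq\mathcal R(i)$ be the set of all events reachable from $i$. The never-meet property says that the sets $\mathcal H(i)$ of the sources induce trees and are pairwise disjoint. It implies $\kappa=1$.

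Maxima, minima and order statistics of plans are always taken event by event.

**Lemma 1**

1. *The $r$-th largest $Y$ of plans $y^1,\dots,y^m$ is a plan, and $c_e(Y)\le\sum_hc_e(y^h)$ for every item $e$.*
2. *If $y$ is a plan with $y_i\ge d_i$ for a source $i$, then $y'=\min\{y,\hat y^i\}$ lies in $\mathcal Y_i$, and $c_e(y')\le c_e(y)$ for every item $e$.*
3. *If $y\ge y'$ are plans with $y_u=y'_u$, then $c_e(y)\le c_e(y')$ for every item $e$ anchored at $u$.*

Proof: If $y^h_j\le y^h_{j'}+s_a$ for all $h$, then the $r$-th largest values satisfy the same inequality. Hence $Y$ is a plan, and it misses a connection only if some $y^h$ does. Together with $Y\le\sum_hy^h$ this gives part 1. Part 2 follows in the same way, because $\hat y^i$ misses no connection. For part 3 note that $y_u-y_j\le y'_u-y'_j$ for all $j$. QED

## 3 Two tools

### 3.1 Budgets

We keep a *budget* $B_e\ge0$ for each item. Budgets start at zero and never decrease.

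**Definition 3** *A probability distribution $\mu_i$ on $\mathcal Y_i$ is* **covered** *if $\mathbb E_{y\sim\mu_i}c_e(y)\le2B_e$ for all items $e$.*

The same budget may serve many sources, and a covered distribution stays covered. To find one, we use the following linear program, in which $e$ ranges over $\mathcal I(i)$.

**(P)**
$$\max\ \beta-2\sum_e\lambda_eB_e$$
such that
$$\beta\le\sum_e\lambda_ec_e(y)\quad\text{for all }y\in\mathcal Y_i,\qquad\sum_e\lambda_e=1,\qquad\lambda\ge0 .$$

Its dual minimizes $\max_e(\mathbb E_\mu c_e-2B_e)$ over the distributions $\mu$ on $\mathcal Y_i$. So a covered distribution exists if and only if the optimal value is at most zero.

By Lemma 1(2), separating the constraints of (P) amounts to solving (TDM-const) with the single source $i$ and the weights $\lambda_ew_e$, where $\lambda_e=0$ outside $\mathcal I(i)$. A *single-delay solver* is an oracle that solves (TDM-const) for one source and arbitrary nonnegative rational weights.

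**Algorithm 1: Covering a source $i$**

**Step 1.** Find an optimal vertex $(\lambda,\beta)$ of (P).

**Step 2.** If the optimal value is at most zero, return an optimal dual solution $\mu_i$.

**Step 3.** Divide $\lambda$ and $\beta$ by $\max_e\lambda_e$. For all $e\in\mathcal I(i)$ set
$$B_e:=(1+\lambda_e)B_e+\frac{\beta}{|\mathcal I(i)|},$$
and go to Step 1.

**Lemma 2** *Let Algorithm 1 be called for some or all of the sources of a scenario.*

1. *At all times, $\sum_eB_e\le3\log(2\Delta+2)\cdot\mathrm{OPT}$.*
2. *Every call terminates. Given a single-delay solver, the total running time is polynomial.*

Proof: Let $y^*$ be an optimal feasible plan and $c^*_e=c_e(y^*)$. For the items with $c^*_e>0$ put $u_e=1+\Delta B_e/c^*_e$, and let
$$\Phi=\sum_{e:\,c_e^*>0}c^*_e\,\log\min\{u_e,\,2\Delta+2\}.$$
Initially $\Phi=0$, and always $\Phi\le\log(2\Delta+2)\cdot\mathrm{OPT}$. No term of $\Phi$ ever decreases.

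Consider one execution of Step 3, with the rescaled $\lambda$ and $\beta$. Before the update,
$$\sum_e\lambda_eB_e<\beta/2\qquad\text{and}\qquad\sum_e\lambda_ec^*_e\ge\beta .\tag{1}$$
The first inequality holds because the optimal value of (P) is positive. The second follows from Lemma 1(2). By the first, the sum of the budgets grows by less than $3\beta/2$.

Let $G=\{e\in\mathcal I(i):B_e<c^*_e\}$. Then (1) gives $\sum_{e\in G}\lambda_ec^*_e>\beta/2$. For $e\in G$ put $\eta_e=\min\{\lambda_e,\beta/c^*_e\}\le1$. Since $|\mathcal I(i)|\le\Delta$, the new value of $u_e$ is at least
$$1+(1+\lambda_e)(u_e-1)+\beta/c^*_e\ \ge\ (1+\eta_e)u_e .$$
Moreover $(1+\eta_e)u_e\le2\Delta+2$, because $u_e<\Delta+1$. Using $\log(1+\eta)\ge\eta$ on $[0,1]$, we see that $\Phi$ grows by at least
$$\sum_{e\in G}c^*_e\eta_e=\sum_{e\in G}\min\{\lambda_ec^*_e,\beta\}\ \ge\ \beta/2 .$$
Hence $\sum_eB_e\le3\Phi$, which proves part 1.

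For part 2, note that the feasible region of (P) does not depend on $B$. Its vertices have polynomial encoding length. After the first execution of Step 3 in a call, all budgets in $\mathcal I(i)$ are therefore at least $2^{-\pi}$, where $\pi$ is polynomial in the input length. Every execution at least doubles the budget of an item with $\lambda_e=1$. By (1), this budget was less than $\beta/2\le f(\hat y^i)/2$. So there are only polynomially many executions, and the budgets keep polynomial encoding length.

Finally, for a pointed rational polyhedron with constraints of polynomial encoding length and a separation oracle, the ellipsoid method finds an optimal vertex and an optimal dual solution of polynomial support in oracle-polynomial time [GLS88, Sections 6.4 and 6.5]. QED

### 3.2 Merging

Suppose that we drew one plan from each $\mu_i$ and took the maximum. An item reached by $\kappa$ sources could then cost about $\kappa$ times its budget. We avoid this by drawing several plans for each source.

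**Lemma 3** *Let $S$ be a set of sources with covered distributions $\mu_i$. For each $i\in S$ draw $m_i$ plans from $\mu_i$, all draws being independent, and let $Y^i$ be the $r_i$-th largest of them. Put $Y=\max_{i\in S}Y^i$ and*
$$\varepsilon_i=\Pr[\mathrm{Bin}(m_i-1,\tfrac12)\ge r_i-1].$$
*Let $e$ be an item with anchor $u$, let $S_u=\{i\in S:u\in\mathcal R(i)\}$, and let $m_i\le m$ for all $i\in S_u$. Then*
$$\mathbb E\,c_e(Y)\ \le\ 2B_e\,m\Big(2+\sum_{i\in S_u}\varepsilon_i\Big).$$

Proof: If $S_u=\emptyset$, then $Y_u=0$ and $c_e(Y)=0$. Otherwise, let the *leader* $\tau$ be the smallest $i\in S_u$ with $Y^i_u=Y_u$. Denote the plans drawn for $i$ by $y^{i,1},\dots,y^{i,m_i}$. Parts 3 and 1 of Lemma 1 give
$$c_e(Y)\le c_e(Y^\tau)\le\sum_{i\in S_u}\sum_{h=1}^{m_i}c_e(y^{i,h})\,\mathbf 1[\tau=i].\tag{2}$$

Fix $i\in S_u$ and condition on the draws for all other sources. They determine an integer $t$ such that $\tau=i$ if and only if $Y^i_u\ge t$. Call a plan *high* if its delay at $u$ is at least $t$. Then $\tau=i$ if and only if at least $r_i$ of the plans drawn for $i$ are high.

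Let $p$ be the probability that a plan drawn from $\mu_i$ is high, and put
$$\gamma_i=\Pr[\mathrm{Bin}(m_i-1,p)\ge r_i-1].$$
Fix $h$. If $\tau=i$, then at least $r_i-1$ of the plans $y^{i,h'}$ with $h'\neq h$ are high. This event has probability $\gamma_i$ and is independent of $y^{i,h}$. Hence the term $(i,h)$ in (2) has conditional expectation at most $2B_e\gamma_i$.

Conversely, if this event occurs and $y^{i,h}$ is high, then $\tau=i$. So the conditional probability of $\tau=i$ is at least $p\gamma_i$. If $p\ge\frac12$, then $\gamma_i$ is at most twice this probability. If $p<\frac12$, then $\gamma_i\le\varepsilon_i$. Removing the conditioning, we obtain
$$\mathbb E\,\gamma_i\le2\Pr[\tau=i]+\varepsilon_i .$$
There is exactly one leader, so $\sum_{i\in S_u}\Pr[\tau=i]=1$. Summing the terms of (2) completes the proof. QED

## 4 Online strategies for constant weights

### 4.1 A randomized strategy

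For a source $i$ let
$$\kappa_i=\max_{j\in\mathcal R(i)}|\{\text{sources }i'\le i:\ j\in\mathcal R(i')\}| .$$
This number is known in step $i$, and $\kappa_i\le\kappa$.

**Algorithm 2: Waiting by consensus**

Start with $B=0$. For $i=1,\dots,n$:

**Step 1.** If $i$ is a source with $\kappa_i=1$, let $Y^i$ minimize $f$ over $\mathcal Y_i$.

**Step 2.** If $i$ is a source with $\kappa_i\ge2$, compute $\mu_i$ by Algorithm 1. Draw $m_i=1+\lceil2\log\kappa_i\rceil$ independent plans from $\mu_i$, and let $Y^i$ be their minimum.

**Step 3.** Fix $y_i$ as the maximum of $Y^{i'}_i$ over all sources $i'\le i$, or as $0$ if there is none.

**Theorem 1** *On every network and in every scenario, Algorithm 2 produces a feasible plan $y$ with*
$$\mathbb Ef(y)\le\big(1+72\,\log\kappa\,\log(2\Delta+2)\big)\cdot\mathrm{OPT}.$$
*In particular, $y$ is optimal if the never-meet property holds. Given a single-delay solver, the algorithm runs in expected polynomial time.*

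Proof: Each $Y^i$ is a plan with $Y^i_i=d_i$ that vanishes before $i$. Hence $y$ is the maximum of all $Y^i$, and it is a feasible plan by Lemma 1(1). Let $S_1$ and $S_2$ be the sets of sources treated in Steps 1 and 2, and let $Y=\max_{i\in S_2}Y^i$. By the same lemma,
$$f(y)\le\sum_{i\in S_1}f(Y^i)+f(Y).$$

Let $y^*$ be optimal. For $i\in S_1$, Lemma 1(2) gives $f(Y^i)\le\sum_{e\in\mathcal I(i)}c_e(y^*)$. The sets $\mathcal I(i)$ with $i\in S_1$ are pairwise disjoint, so the first sum is at most $\mathrm{OPT}$. This settles the case $\kappa=1$, in which $S_2$ is empty.

Now let $\kappa\ge2$. The budgets and the distributions $\mu_i$ depend on the scenario only, and not on the draws. We may therefore apply Lemma 3 to $S_2$ with the final budgets and $r_i=m_i$. We have
$$m_i\le2+2\log\kappa\le4\log\kappa,\qquad\varepsilon_i=2^{1-m_i}\le\kappa_i^{-2}.$$
If $i\in S_2$ is the $h$-th source whose set $\mathcal R(i)$ contains a given event $u$, then $\kappa_i\ge\max\{h,2\}$. The sum of the $\varepsilon_i$ in Lemma 3 is thus at most $\frac14+\sum_{h\ge2}h^{-2}<1$. Consequently
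$$\mathbb Ef(Y)\le24\log\kappa\sum_eB_e .$$
Lemma 2 now gives both the ratio and the running time. QED

The two algorithms of [Sch04] provide single-delay solvers in the following cases, both of which allow any number of delays to meet.

**Corollary 1** *Algorithm 2 runs in expected polynomial time, without an oracle, if*

1. *$\mathcal H(i)$ induces a tree for every source $i$, or*
2. *all slack times are zero. The source delays may have different lengths.*

Proof: In the first case each single-delay instance has the never-meet property. It is solved by the linear-time recursion of [Sch04, Theorem 4]. In the second case a single-delay instance has an optimal plan with values in $\{0,d_i\}$. It is then a linear program over the totally unimodular matrix of [Sch04, Theorem 3]. Both methods work for arbitrary nonnegative weights. QED

### 4.2 A deterministic strategy

An adversary who sees the draws of Algorithm 2 can choose later delays that exploit them. We therefore draw new plans for time windows of growing length, and check each choice before using it. Later plans for a source will wait at least as long as earlier ones, so that the pieces fit together.

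Let $L=1+\lceil\log n\rceil$. For $\ell=1,\dots,L$, divide $1,\dots,n$ into consecutive *blocks of level $\ell$* of length $2^{\ell-1}$; the last block may be shorter. A *pair* $(J,I)$ of level $\ell\ge2$ consists of the two blocks of level $\ell-1$ inside one block of level $\ell$, with $J$ before $I$. The pairs of level 1 are $(\{j\},\{j\})$.

For $i\le j$ let $\ell(i,j)$ be the least level at which $i$ and $j$ share a block. This level is nondecreasing in $j$. Exactly one pair has $i\in J$ and $j\in I$, and its level is $\ell(i,j)$.

Put $m=96L^3$ and $\theta_\ell=1-\ell/(4L)$ for $\ell=0,\dots,L$. For a source $i$ with distribution $\mu_i$ define the quantiles
$$Q^{i,\ell}_j=\max\{t\in\mathbb N_0:\ \Pr\nolimits_{y\sim\mu_i}[y_j\ge t]\ge\theta_\ell\}.$$
They are nondecreasing in $\ell$.

**Definition 4** *Let $(J,I)$ be a pair of level $\ell$. Plans $Y^{i,\ell}\in\mathcal Y_i$, one for each source $i\in J$, are* **acceptable** *if*
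$$Q^{i,\ell-1}\le Y^{i,\ell}\le Q^{i,\ell}\quad\text{for all sources }i\in J,\tag{3}$$
*and if their maximum $Y^{J,I}$ (zero if $J$ contains no source) satisfies*
$$\sum_{e\text{ anchored in }I}c_e(Y^{J,I})\le12m\sum_{e\text{ anchored in }I}B_e.\tag{4}$$

**Lemma 4** *If the distributions of all sources in $J$ are covered, acceptable plans exist.*

Proof: For each source $i\in J$ draw $m$ plans from $\mu_i$. Let $Y^{i,\ell}$ be the $r$-th largest, where $r=m(\theta_{\ell-1}+\theta_\ell)/2$. This is an integer, and $r\ge3m/4$.

Fix $i$ and an event $j$. A drawn plan has $y_j\ge Q^{i,\ell-1}_j$ with probability at least $\theta_{\ell-1}=r/m+1/(8L)$. It has $y_j>Q^{i,\ell}_j$ with probability less than $\theta_\ell=r/m-1/(8L)$. By Hoeffding's inequality, each of the two inequalities in (3) fails at $j$ with probability at most $\exp(-2m/(8L)^2)=e^{-3L}$. So (3) fails with probability at most $2n^2e^{-3L}<1/10$.

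Since $r-1-(m-1)/2\ge m/5$, Hoeffding's inequality also gives $\varepsilon_i\le\exp(-2m/25)\le1/n$ in Lemma 3. Thus $\mathbb Ec_e(Y^{J,I})\le6mB_e$ for every item. By Markov's inequality, (4) fails with probability at most $1/2$. Hence the plans are acceptable with probability at least $2/5$. QED

**Algorithm 3: A deterministic strategy**

Start with $B=0$. For $j=1,\dots,n$:

**Step 1.** If $j$ is a source, compute $\mu_j$ by Algorithm 1.

**Step 2.** For every pair $(J,I)$ with $\max J=j$, choose the lexicographically first acceptable plans with respect to the current budgets.

**Step 3.** Fix $y_j$ as the maximum of $Y^{J,I}_j$ over all pairs with $j\in I$.

**Theorem 2** *On every network and in every scenario, Algorithm 3 produces a feasible plan $y$ with*
$$f(y)\le3456\,L^4\log(2\Delta+2)\cdot\mathrm{OPT}.$$
*It is thus $O(\log^5n)$-competitive.*

Proof: A pair with $j\in I$ has $\max J\le j$, so Step 3 only uses plans that have already been chosen. The pairs of level 1 ensure $y\ge d$.

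Fix an event $u$, and choose a pair $(J,I)$ with $u\in I$ and $y_u=Y^{J,I}_u$. Let $\ell$ be its level. For a source $i\in J$ and an event $j\ge u$ we have $\ell(i,j)\ge\ell(i,u)=\ell$. By (3), the plans chosen for $i$ are nondecreasing in the level. Therefore
$$y_j\ge Y^{i,\ell(i,j)}_j\ge Y^{i,\ell}_j .$$
It follows that $y_j\ge Y^{J,I}_j$, and so
$$y_u-y_j\le Y^{J,I}_u-Y^{J,I}_j\quad\text{for all }j\ge u .$$
Hence $y$ satisfies the constraints of the waiting and driving activities leaving $u$. Also, $c_e(y)\le c_e(Y^{J,I})$ for all items $e$ anchored at $u$.

Thus $y$ is a plan, and $f(y)$ is at most the sum of the left-hand sides of (4) over all pairs. The sets $I$ of one level are disjoint, and budgets only grow. So $f(y)\le12mL\sum_eB_e$ for the final budgets, and Lemma 2 finishes the proof. QED

We claim no polynomial time bound for Step 2. If randomness is allowed, one may instead repeat the draws of Lemma 4 until they are acceptable. Given a single-delay solver this takes expected polynomial time, and the bound of Theorem 2 then holds with certainty.

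## 5 A lower bound

In the next two constructions we specify only the order of the events and the slack times. A corresponding timetable is obtained by spacing the events far enough apart. Slack times that are not mentioned are zero.

**Theorem 3** *For every integer $q\ge2$ there is a network with $n=8q^q$ events on which no randomized strategy is better than $q/5$-competitive, for $f$ or for $g$. This holds although every customer changes at most once, every scenario used has fewer than $q^2$ sources, and $\mathcal H(i)$ induces a tree for every source $i$.*

Proof: Let $N=q^q$ and $T=3qN^2$. Write the numbers $0,\dots,N-1$ with $q$ digits in base $q$. For a string $\pi$ of at most $q-1$ digits and $j\in\{0,\dots,q-2\}$, let $Z(\pi,j)$ be the interval of those numbers that begin with $\pi$ and whose next digit exceeds $j$. There are $N-1$ such intervals.

*The network.* There are main vehicles $h_0,\dots,h_N$. Vehicle $h_t$ drives from station $t$ to station $t+1$, and from there to a terminal of its own. This second drive has slack $N-t$, and $qT$ customers use only this drive. For $t<N$ there is a connection $a_t$ from $h_t$ to $h_{t+1}$. It is used by $q$ customers, who ride the first drive of both vehicles.

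For each interval $Z(\pi,j)=[\alpha,\omega]$ there are a feeder and a shuttle, each with a single drive. One customer rides the feeder and changes into the shuttle; we call this connection the *entry* of the interval. The shuttle goes to station $\alpha$. Another $q$ customers ride the shuttle and change into $h_\alpha$ for its first drive.

The feeders arrive in order of the length of $\pi$, and for equal lengths in order of $j$. Each shuttle departs before the next feeder arrives. All shuttle arrivals and all events of main vehicles come later. There are $4(N+1)+4(N-1)=8N$ events, and at most $3qN$ customers change.

*The scenarios.* Choose $\sigma\in\{0,\dots,N-1\}$ uniformly at random. The interval $Z(\pi,j)$ is *active* if $\sigma$ begins with $\pi$ and its next digit is at least $j$. It is *bad* if, in addition, this digit equals $j$. The feeder of an active interval $[\alpha,\omega]$ arrives with source delay $N-\omega$, and there are no other sources.

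At most $q(q-1)$ intervals are active. Those that are not bad contain $\sigma$. At most $q$ intervals are bad, and they are pairwise disjoint, because they deviate from $\sigma$ for the first time in different digits.

*The offline cost.* Drop $a_\sigma$ and the entries of the bad intervals, maintain all other connections, and run every event as early as possible. Each delay that reaches the main vehicles comes from an interval containing $\sigma$. So $h_t$ is punctual for $t>\sigma$. For $t\le\sigma$ it is late by at most $N-\sigma\le N-t$. Hence all terminals are reached on time.

The missed connections cost at most $2qT$. The arrival delays of the changing customers add up to at most $3qN\cdot N=T$. Therefore $g\le f\le(2q+1)T$ for this plan.

*The online cost.* Fix a deterministic strategy. Charge $T$ for each active interval whose entry is missed, and $qT$ for each bad interval whose entry is maintained.

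These charges add up to at most $g(y)$. Indeed, if the entry of a bad interval $[\alpha,\omega]$ is maintained, the shuttle is late by at least $N-\omega$. Then one of three things happens:

- the connection from the shuttle to $h_\alpha$ is missed;
- one of $a_\alpha,\dots,a_\omega$ is missed;
- $h_{\omega+1}$ departs at least $N-\omega$ late, and so reaches its terminal late.

Each case costs at least $qT$. Since bad intervals are disjoint, they are charged to different customers.

Now condition on $\sigma$ beginning with $\pi$. The interval $Z(\pi,j)$ is active with probability $(q-j)/q$ and bad with probability $1/q$. In all scenarios in which it is active, the strategy has seen the same source delays when the shuttle departs. It therefore takes the same decision on the entry. The expected charge is $T(q-j)/q$ if it misses the entry, and $T$ otherwise. Summing over $j$ gives at least
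$$T\sum_{j=0}^{q-2}\frac{q-j}{q}=T\Big(\frac{q+1}2-\frac1q\Big)\ge\frac{qT}2 .$$
There are $q$ lengths of $\pi$, so $\mathbb Ef(y)\ge\mathbb Eg(y)\ge q^2T/2$.

By averaging, every randomized strategy has at least this expected cost for some fixed $\sigma$. The ratio is at least $q^2/(4q+2)\ge q/5$. QED

Here $q=\Theta(\log n/\log\log n)$, and there are fewer than $\log^2n$ sources. For scenarios with so few sources, Theorem 1 gives the ratio $O(\log n\log\log n)$ on every network.

## 6 The exact total delay

Constant weights count a customer several times if he misses a connection and his planned route is disturbed again later. With few changes per customer this has a bounded effect.

**Corollary 2** *If every customer changes at most $k$ times, then Algorithms 2 and 3 are competitive for $g$, with $k+1$ times the ratios of Theorems 1 and 2.*

Proof: Let $y^*$ be a feasible plan minimizing $g$. Replacing each $y^*_j$ by $\min\{y^*_j,T\}$ keeps it feasible and does not increase $g$, so we may assume $y^*\le T$. A customer who misses no connection contributes equally to $f(y^*)$ and $g(y^*)$. Any other customer contributes $T$ to $g(y^*)$ and at most $(k+1)T$ to $f(y^*)$. Thus $\mathrm{OPT}\le(k+1)g(y^*)$, and the claim follows from $g\le f$. QED

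Some dependence on $k$ is necessary. The following instances have $\kappa=1$, so Algorithm 2 is optimal for $f$ on them. The delays never reach a common event, but customers travel from one delayed region into the next.

**Theorem 4** *For every integer $\delta\ge1$ there are a constant $C_\delta>0$ and networks with arbitrarily large $n$ on which no randomized strategy is better than $C_\delta(\log n)^\delta$-competitive for $g$. This holds even for scenarios with $\kappa=1$ in which all source delays equal $1$.*

Proof: Fix any $T\ge1$. Let $M\ge\delta$, $K=\binom M\delta$ and $q=2K^{2^\delta}$. There is one *traveller* $(v,z)$ for every $v\in\{0,1\}^M$ and $z\in\mathbb Z_q$.

For a $\delta$-element set $U\subseteq\{1,\dots,M\}$, a *$U$-face* is a set $F$ of $2^\delta$ points of $\{0,1\}^M$ that agree outside $U$. For a map $\varphi:F\to\mathbb Z_q$ put
$$\partial\varphi=\sum_{v\in F}(-1)^{\delta-\sum_{t\in U}v_t}\,\varphi(v).$$

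*The network.* For every $U$, every $U$-face $F$ and every $\gamma\in\mathbb Z_q$ there is a *chain* of vehicles, each with three drives and each connected to the next. The connections of the chain correspond one-to-one to the maps $\varphi:F\to\mathbb Z_q$ with $\partial\varphi=\gamma$. Connection $\varphi$ is used by exactly the travellers $(v,\varphi(v))$ with $v\in F$. They ride the last drive of the earlier vehicle and the first drive of the later one. In addition, $T$ customers ride only the last drive of the chain.

The chains are scheduled one after another. Those belonging to the same $U$ are consecutive and form *round $U$*. Each traveller uses all his chain connections in chronological order. After each of them he changes into a private vehicle with one drive, which takes him to his next boarding point or to his destination. The connections into private vehicles have slack $1$.

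We have $2^M\le n=O(K2^Mq^{2^\delta})$. For fixed $\delta$, this gives $\log n=M+O(\log M)$.

*The scenarios.* Choose $\gamma_U\in\mathbb Z_q$ independently and uniformly for all $U$. For every $U$-face $F$, the chain $(U,F,\gamma_U)$ is *active*: its first arrival has source delay $1$. Such a delay cannot leave its chain, so $\kappa=1$.

*The offline cost.* Let
$$\sigma(v)=\sum_U\gamma_U\prod_{t\in U}v_t .$$
For every $U$-face $F$ we have $\partial(\sigma|_F)=\gamma_U$. Indeed, every monomial other than that of $U$ is independent of some coordinate in $U$, and so it cancels.

In each active chain drop the connection $\sigma|_F$, maintain all other connections, and run every event as early as possible. Only the travellers $(v,\sigma(v))$ miss a connection. All private vehicles and the last vehicles of all chains are punctual. Hence this plan has $g\le2^MT$.

*The online cost.* Fix a deterministic strategy. A traveller is *stranded* from the first step in which a connection on his path is missed. Consider the $K2^{M-\delta}$ pairs $(U,F)$.

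Call $(U,F)$ *saturated* if, at the start of round $U$, some $v\in F$ has at least $K$ stranded travellers $(v,z)$. Each point $v$ belongs to $K$ pairs. So the number of saturated pairs is at most the final number of stranded travellers, which is at most $g(y)/T$.

Call $(U,F)$ *costly* if a traveller $(v,z)$ with $v\in F$ becomes stranded during round $U$, or if the last arrival of its active chain is late. Different costly pairs are charged to different customers. So there are at most $g(y)/T$ costly pairs.

Suppose that $(U,F)$ is not saturated. Then, at the start of round $U$, at most $K^{2^\delta}=q/2$ maps $\varphi:F\to\mathbb Z_q$ have all their travellers stranded. The value $\gamma_U$ is independent of everything that happened before this round. With conditional probability at least $1/2$, it therefore differs from $\partial\varphi$ for all these maps.

In that case every connection of the active chain has a traveller who was not stranded at the start of the round. Either one of these connections is missed, or the delay reaches the end of the chain. In both cases the pair is costly. Hence
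$$K2^{M-\delta}\le\mathbb E[\#\text{saturated}]+2\,\mathbb E[\#\text{costly}]\le3\,\mathbb Eg(y)/T .$$
By averaging, every randomized strategy has ratio at least $K/(3\cdot2^\delta)$. For fixed $\delta$ this is $\Omega((\log n)^\delta)$. QED

## 7 Conclusions

With constant weights, not knowing future delays costs only a polylogarithmic factor on every network, and a nearly logarithmic factor cannot be avoided. The never-meet property is the case $\kappa=1$ of a guarantee that grows logarithmically with the number of delays that meet. Theorem 4 shows that the choice of objective matters: for the exact total delay no such guarantee exists unless the number of changes is limited.

We have not determined the exact order of the ratio. In particular, we do not know whether the factor $\log\kappa$ in Theorem 1 can be removed, or how far the exponent in Theorem 2 can be lowered. Our proofs also use that the length of a source delay is known at the scheduled time of its event. Delays whose length emerges only while vehicles are waiting, track capacities, and rerouting of customers are not covered.

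## References

[AAABN06] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. A general approach to online network optimization problems. *ACM Transactions on Algorithms*, 2(4):640–660, 2006.

[APW02] L. Anderegg, P. Penna, and P. Widmayer. Online train disposition: to wait or not to wait? *Electronic Notes in Theoretical Computer Science*, 66(6), 2002.

[BBK13] M. Bender, S. Büttner, and S.O. Krumke. Online delay management on a single train line: beyond competitive analysis. *Public Transport*, 5, 2013.

[BHLS11] A. Berger, R. Hoffmann, U. Lorenz, and S. Stiller. Online railway delay management: hardness, simulation and computation. *Simulation*, 87(7), 2011.

[BN09] N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34(2), 2009.

[BS80] J.L. Bentley and J.B. Saxe. Decomposable searching problems I: static-to-dynamic transformation. *Journal of Algorithms*, 1(4), 1980.

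[BS14] R. Bauer and A. Schöbel. Rules of thumb: practical online-strategies for delay management. *Public Transport*, 6, 2014.

[BV04] R. Bent and P. Van Hentenryck. The value of consensus in online stochastic scheduling. In *Proceedings of ICAPS*, 2004.

[ES14] G. Even and S. Smorodinsky. Hitting sets online and unique-max coloring. *Discrete Applied Mathematics*, 178, 2014.

[GGJPW04] M. Gatto, B. Glaus, R. Jacob, L. Peeters, and P. Widmayer. Railway delay management: exploring its algorithmic complexity. In *Proceedings of SWAT*. Springer, 2004.

[GJPS05] M. Gatto, R. Jacob, L. Peeters, and A. Schöbel. The computational complexity of delay management. In *Graph-Theoretic Concepts in Computer Science*, pages 227–238. Springer, 2005.

[GJPW07] M. Gatto, R. Jacob, L. Peeters, and P. Widmayer. Online delay management on a single train line. In *Algorithmic Methods for Railway Optimization*. Springer, 2007.

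[GLS88] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[GN14] A. Gupta and V. Nagarajan. Approximating sparse covering integer programs online. *Mathematics of Operations Research*, 39(4), 2014. arXiv:1205.0175.

[KS11] N. Kliewer and L. Suhl. A note on the online nature of the railway delay management problem. *Networks*, 57(1), 2011.

[KTZ11] S.O. Krumke, C. Thielen, and C. Zeck. Extensions to online delay management on a single train line: new bounds for delay minimization and profit maximization. *Mathematical Methods of Operations Research*, 74, 2011.

[Ree54] I.S. Reed. A class of multiple-error-correcting codes and the decoding scheme. *Transactions of the IRE Professional Group on Information Theory*, 4, 1954.

[Sch04] A. Schöbel. Integer programming approaches for solving the delay management problem. Report in Wirtschaftsmathematik 92, Technische Universität Kaiserslautern, 2004.
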